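# An Ω(log log k) Independence-Query Lower Bound for Constant-Factor Fully Dynamic Submodular Maximization Under Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how few oracle queries per update suffice for fully dynamic submodular maximization over a matroid of rank $k$. The matroid is accessed through an independence oracle on the elements inserted so far. We prove that every randomized $\rho$-approximation algorithm with $\rho\ge 3(\log k)^{-1/12}$ needs $\Omega(\rho\log\log k)$ expected amortized independence queries. Thus no constant ratio can be maintained with constantly many queries per update. The bound holds for a linear objective, a partition matroid, and a last-in-first-out stream known to the algorithm in advance.

For small constant ratios, we match the bound in two settings. For monotone submodular functions on last-in-first-out streams, $O(\log\log k)$ amortized queries suffice deterministically. For linear functions on arbitrary oblivious streams of length $n\ge k$, $O(\min\{\log k,\log\log n\})$ expected amortized queries suffice.

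## Introduction

Submodular functions model diminishing returns in tasks such as summarization and influence maximization, and matroids express the quotas that these tasks impose. Offline, the best ratio for a monotone submodular function over a matroid is $1-1/e$ (Călinescu et al. 2011; Nemhauser and Wolsey 1978). For a linear function, the greedy algorithm finds an exact optimum with one independence query per element.

In the *fully dynamic model*, elements are inserted and deleted, and a good solution is required after each of the $n$ updates. Gao, Zhang, and Zhang recently obtained the ratios $0.3178-\varepsilon$ for monotone and $0.1921-\varepsilon$ for non-monotone functions. Their algorithms use $\tilde O_\varepsilon(k^3)$ amortized queries, a bound free of $n$. They attribute the dependence on $k$ to the cost of estimating the multilinear extension, and regard it as unavoidable.

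That explanation concerns one technique, and it does not exclude other algorithms with $O(1)$ queries per update. The lower bounds of Chen and Peng (2022) do not exclude them either, since they apply only above ratio $1/2$. To our knowledge, no superconstant lower bound was known that covers every constant ratio.

**Our Contributions.** We show that some dependence on $k$ is necessary, and we determine it in two settings.

1. Every $\rho$-approximation with $\rho\ge3(\log k)^{-1/12}$ needs $\Omega(\rho\log\log k)$ expected amortized independence queries (Theorem 1). The objective is linear and the stream is last-in-first-out (LIFO). Value queries, memory and computation are free.
2. On LIFO streams, a deterministic $1/80$-approximation for monotone submodular functions uses $O(\log\log k)$ amortized queries (Theorem 8). On these streams the optimal cost is $\Theta(\rho\log\log k)$ for $3(\log k)^{-1/12}\le\rho\le1/80$ (Corollary 9).
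3. On arbitrary oblivious streams, a constant-factor approximation for linear functions uses $O(\log\log k+\min\{\log k,\log\log n\})$ expected amortized queries (Theorem 12). This is optimal when $n\le2^{\mathrm{polylog}(k)}$.

The obstacle we find has nothing to do with the multilinear extension. It lies in combining independent sets of different weight classes, the step that Gao, Zhang, and Zhang call PACK. We do not prove a matching upper bound for general submodular functions on arbitrary streams, or at the ratio $0.3178$.

| functions | streams | ratio | amortized queries | reference |
|---|---|---|---|---|
| monotone | arbitrary | $0.25-\varepsilon$ | $\tilde O_\varepsilon(k)$ | Banihashem et al. (2024) |
| monotone | arbitrary | $0.25-\varepsilon$ | $\mathrm{poly}(\log n,1/\varepsilon)$ | Banihashem et al. (2026) |
| monotone | arbitrary | $0.3178-\varepsilon$ | $\tilde O_\varepsilon(k^3)$ | Gao, Zhang, and Zhang |
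| monotone | arbitrary | $0.5+\varepsilon$ | at least $n^{\tilde\Omega(\varepsilon)}/k^3$ | Chen and Peng (2022) |
| linear | LIFO | any constant | $\Omega(\log\log k)$ | **this paper** |
| monotone | LIFO | $1/80$ | $O(\log\log k)$ | **this paper** |
| linear | arbitrary, $n\ge k$ | a small constant | $O(\min\{\log k,\log\log n\})$ | **this paper** |

Table 1: Query bounds under a matroid constraint

**Related Work.** Dynamic submodular maximization began with Lattanzi et al. (2020) and Monemizadeh (2020). The first algorithms for matroids are due to Duetting et al. (2023) and Banihashem et al. (2024). Banihashem et al. (2026) reduced the update cost at ratio $1/4-\varepsilon$ to polylogarithmic in $n$. For linear objectives, de Vos and Grilnberger (2025) maintain an exact optimum with $O(\log n)$ queries to the stronger rank oracle.

The ratio $0.3178$ comes from the streaming algorithm of Feldman et al. (2022). Hajiaghayi, Mittal, and Monemizadeh (2026) proved it optimal for one pass with near-linear memory. They also showed that a constant ratio on streams with deletions needs $\Omega(\log\log k)$ passes. Those bounds come from limited memory, while ours counts queries. For matching constraints, arXiv:2612.27898 proves a dynamic value-query lower bound at the ratio $1/3.869$.

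We borrow several ideas:

- The depth-first stream follows Chen and Peng (2022).
- Accounting for information at geometrically spaced time scales goes back to Fredman and Saks (1989).
- Keeping one solution per weight class is due to Crouch and Stubbs (2014), and using marginal values as weights to Chakrabarti and Kale (2015).
- Our merging routine uses group testing in the manner of Hwang (1972).
- Levels with random representatives are standard in dynamic algorithms (Solomon 2016; Lattanzi et al. 2020).

## Preliminaries

**Submodular Functions.** For $f:2^{\mathcal N}\to\mathbb R_{\ge0}$, write $f(e\mid S)=f(S+e)-f(S)$. The function is *submodular* if this quantity is non-increasing in $S\subseteq\mathcal N-e$, and *monotone* if it is never negative. It is *linear* if $f(S)=\sum_{e\in S}f(e)$.

**Matroids.** We use the usual notions of rank and span. The number $k\ge16$ is a known upper bound on the rank. Our *partition matroids* divide $\mathcal N$ into parts, and a set is independent if it meets each part at most once. An independence query reports whether a given set is independent.

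**Dynamic Model.** A stream of $n$ insertions and deletions is fixed in advance. An element is *alive* if it has been inserted and not deleted. A reinserted element is treated as a new parallel copy. As in Chen and Peng (2022, Remark 2.1), a query may contain any elements inserted so far, including deleted ones.

After round $t$, the algorithm outputs an independent set $S_t$ of alive elements. It is a *$\rho$-approximation* if $\mathbb E f(S_t)\ge\rho f(\mathrm{OPT}_t)$ for every $t$. It uses $q$ *amortized queries* if its expected total is at most $qn$. A stream is *LIFO* if each deletion removes the most recently inserted alive element.

**Information.** Logarithms and entropies are in base 2 unless written $\ln$ or given another base. We use the chain rule for mutual information and two standard facts (Cover and Thomas 2006):

- A random string drawn from a prefix-free set has entropy at most its expected length.
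- By Pinsker's inequality, $|\nu(B)-\nu'(B)|\le\sqrt{\mathrm{KL}(\nu'\|\nu)}$ for all distributions $\nu,\nu'$ and all sets $B$.

## Hard Instance for Dynamic Submodular Maximization

This section describes the instance, and the next section analyzes it. Fix an integer $b\ge16$, and put $m=b^2$ and $D=b^4$.

**The Stream and the Objective.** Take the complete $D$-ary tree with depths $1,\dots,m$, where the root has depth 1. A node $v$ of depth $j$ owns the elements
$$E_v=\{(v,x):x\in[D]^{m-j}\}.$$
Each has depth $j$ and weight $D^{j-m}$, so $E_v$ has total weight 1. The objective $f$ is the linear function with these weights.

The stream is a depth-first traversal. On entering $v$ it inserts $E_v$, and on leaving $v$ it deletes $E_v$ in reverse order. It is LIFO and has length $n=2mD^{m-1}$.

**The Matroid.** Every element $e=(v,x)$ of depth $j>b$ independently draws a *pointer* $X_e$ as follows. Choose $d\in[b]$ uniformly, and then $y\in[D]^d$ uniformly. Set $X_e=(u,xy)$, where $u$ is the ancestor of $v$ at depth $j-d$. Elements of depth at most $b$ have no pointer.

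Let $\mu_e$ be the law of $X_e$. Every possible target $z$ of $e$ satisfies
$$f(e)\,\mu_e(z)=f(z)/b. \tag{1}$$

Following pointers from any element ends at an element of depth at most $b$. Two elements lie in the same part if they end at the same element. This defines a random partition matroid of rank $bD^{m-1}$.

**Why the Instance Is Hard.** At a leaf, an optimal solution collects almost one unit of weight from every depth. To take a heavy element, one must give up the lighter elements in its part.

With $q$ bits about a pointer, an algorithm can confine it to roughly a $2^{-q}$ fraction of its possible targets. It must buy these bits before it moves down the tree, because a typical subtree has too small a query budget. Each depth receives pointers from $b$ later depths. Unless $2^q$ is comparable to $b$, the regions suspected of containing these pointers cover the depth almost evenly, so no large set avoids them.

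**Theorem 1.** *For every sufficiently large $k$, there are a linear function, a LIFO stream of at most $k$ updates, and a distribution over partition matroids of rank at most $k$ with the following property. Any algorithm that is a $\rho$-approximation on these instances, even one that knows the function and the stream, uses at least*
$$\frac1{15}\Big(\rho-2(\log k)^{-1/12}\Big)\log\log k$$
*amortized independence queries on one of them.*

## Analysis

We first bound the optimum and express the algorithm's value in terms of pointers. We then bound the effect of late queries and of early queries, and finally average over the leaves.

Until the last step, fix a deterministic algorithm. Let $Q=qn$ be its expected number of independence queries over the random matroid, and let $\Pi$ be the string of all answers. Value queries carry no information, since $f$ is fixed.

Write $X_{<e}$ for the pointers of the elements inserted before $e$. Put $\iota_e=I(X_e;\Pi\mid X_{<e})$, with $\iota_e=0$ if $e$ has no pointer. The possible values of $\Pi$ form a prefix-free set, so the chain rule gives
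$$\sum_e\iota_e\le H(\Pi)\le Q. \tag{2}$$
Let $Q_v$ be the expected number of queries from the first insertion of $E_v$ through its last deletion. At each depth, the numbers $Q_v$ sum to at most $Q$.

Fix a root-to-leaf path $v_1,\dots,v_m$ and abbreviate $E_j=E_{v_j}$. Let $S$ be the output just after $E_m$ is inserted. At that moment the alive set is $E_1\cup\dots\cup E_m$.

**The Optimum and the Output.**

**Observation 2.** *At this moment $f(\mathrm{OPT})\ge m(1-1/D)$.*

*Proof.* Following a pointer extends the string $x$. Hence distinct elements of $E_j$ lie in distinct parts, and $E_j$ is independent. Start with $E_m$. For $j=m-1,\dots,1$, augment the current set from $E_j$ until it has size $|E_j|$. Each step adds weight $1-1/D$. □

Call an alive element *blocked* if it lies in $S$, or if following pointers from it reaches an element of $S$. Let $B$ be the set of blocked elements. Below, $\sum'_e$ ranges over the alive elements of depth greater than $b$.

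**Observation 3.** $f(S)=f(B)-\sum'_e f(e)\,\mathbf 1[X_e\in B]$.

*Proof.* An element is blocked exactly when it lies in $S$ or points into $B$. Both cannot happen, since $S$ would then meet one part twice. □

For $j<m$, let $\Pi^j$ be the answers received before the first insertion of $E_{j+1}$. Let $\Pi^m$ be the answers received before $S$ is output. For $e\in E_j$ with $j>b$, define the random distribution
$$\nu_e=\text{the conditional law of }X_e\text{ given }(X_{<e},\Pi^j).$$

**Late Queries.** Queries made after the traversal leaves depth $j$ barely change these laws.

**Lemma 4.**
$$\sum\nolimits'_e f(e)\Big(\mathbb E\,\nu_e(B)-\Pr[X_e\in B]\Big)\le\sum_{j<m}\sqrt{Q_{v_{j+1}}/D^{m-j}}.$$

*Proof.* Let $e\in E_j$, and let $\nu_e^*$ be the conditional law of $X_e$ given $(X_{<e},\Pi^m)$. The answers $\Pi^m$ determine $S$. Together with $X_{<e}$, they determine which elements of depth less than $j$ are blocked. Hence $\Pr[X_e\in B]=\mathbb E\,\nu_e^*(B)$.

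For $j=m$ we have $\nu_e^*=\nu_e$. For $j<m$, Pinsker's and Jensen's inequalities give
$$\mathbb E\,\nu_e(B)-\mathbb E\,\nu_e^*(B)\le\sqrt{I(X_e;\Pi^m\mid X_{<e},\Pi^j)}.$$
The elements of $E_j$ are inserted consecutively. By the chain rule, these mutual informations sum over $E_j$ to at most $H(\Pi^m\mid\Pi^j)$.

Given $\Pi^j$, the possible continuations to $\Pi^m$ form a prefix-free set. Therefore $H(\Pi^m\mid\Pi^j)\le Q_{v_{j+1}}$. Since $f(e)=1/|E_j|=D^{j-m}$, the Cauchy–Schwarz inequality completes the proof. □

**Early Queries.** The next lemma shows that the laws $\nu_e$, taken together, cover the alive elements almost evenly.

**Lemma 5.**
$$\mathbb E\Big[f(B)-\sum\nolimits'_e f(e)\,\nu_e(B)\Big]\le2b+mb^{-1/4}+\frac2{\log b}\sum\nolimits'_e f(e)\,\iota_e.$$

*Proof.* Call an alive element *middle* if its depth $i$ satisfies $b\le i\le m-b$. The other alive elements have total weight at most $2b$.

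Let $z$ be a middle element of depth $i$. For each $j\in\{i+1,\dots,i+b\}$, exactly one element $e\in E_j$ can point to $z$, namely the one whose string is a prefix of that of $z$. Define
$$L_{z,j}=\frac{\nu_e(z)}{\mu_e(z)},\qquad \bar L_z=\frac1b\sum_{j=i+1}^{i+b}L_{z,j}.$$
By (1), $\sum'_e f(e)\nu_e(z)=f(z)\bar L_z$. So, whatever the set $B$ is,
$$f(B)-\sum\nolimits'_e f(e)\,\nu_e(B)\le2b+\sum_{z\text{ middle}}f(z)\,(1-\bar L_z)^+. \tag{3}$$

For $j<m$, let $\mathcal F_j$ be generated by the pointers of all elements inserted before $E_{j+1}$. Let $\mathcal F_m$ also include the pointer of $E_m$. Pointers lead to earlier elements, and queries involve only inserted elements. Hence $\Pi^j$ and $L_{z,j}$ are $\mathcal F_j$-measurable.

For $e\in E_j$, the variable $X_{<e}$ determines $\mathcal F_{j-1}$, and $X_e$ is independent of $\mathcal F_{j-1}$. The tower rule therefore gives
$$\mathbb E[L_{z,j}\mid\mathcal F_{j-1}]=1.$$

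Truncate by setting $L'_{z,j}=\min\{L_{z,j},\sqrt b\}$, and let $\xi_j=L'_{z,j}-\mathbb E[L'_{z,j}\mid\mathcal F_{j-1}]$. The $\xi_j$ are martingale differences, and $\mathbb E\xi_j^2\le\sqrt b\,\mathbb EL_{z,j}=\sqrt b$. Thus $\mathbb E\big|\frac1b\sum_j\xi_j\big|\le b^{-1/4}$. Moreover,
$$1-\bar L_z\le\frac1b\sum_j\mathbb E\big[(L_{z,j}-\sqrt b)^+\mid\mathcal F_{j-1}\big]-\frac1b\sum_j\xi_j.$$
Taking positive parts and expectations yields
$$\mathbb E(1-\bar L_z)^+\le b^{-1/4}+\frac1b\sum_j\mathbb E(L_{z,j}-\sqrt b)^+. \tag{4}$$

It remains to bound the truncated mass. The function $\varphi(L)=L\ln L-L+1$ is convex and non-negative, and $\varphi'(\sqrt b)=\ln\sqrt b$. Hence $\varphi(L)\ge(L-\sqrt b)^+\ln\sqrt b$. Summing over the targets $z$ of an element $e\in E_j$ gives
$$\sum_z\mu_e(z)\Big(\frac{\nu_e(z)}{\mu_e(z)}-\sqrt b\Big)^+\le\frac{2\,\mathrm{KL}(\nu_e\|\mu_e)}{\log b}. \tag{5}$$
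Since $X_e$ is independent of $X_{<e}$, and $\Pi$ determines $\Pi^j$,
$$\mathbb E\,\mathrm{KL}(\nu_e\|\mu_e)=I(X_e;\Pi^j\mid X_{<e})\le\iota_e.$$

Now multiply (4) by $f(z)$ and sum over the middle elements, whose total weight is at most $m$. Replace $f(z)/b$ by $f(e)\mu_e(z)$ using (1), and apply (5). Substituting into (3) proves the lemma. □

**Averaging over the Leaves.**

*Proof of Theorem 1.* Choose the leaf uniformly at random, and recall that $Q=2qmD^{m-1}$.

The node $v_{j+1}$ is uniform among $D^j$ nodes, so the average of $Q_{v_{j+1}}$ is at most $Q/D^j$. By concavity, the bound in Lemma 4 averages to at most $m\sqrt{Q/D^m}=m\sqrt{2q}/b$.

An element of depth $j$ is alive at the leaf with probability $D^{1-j}$, and its weight is $D^{j-m}$. By (2), the sum $\sum'_e f(e)\iota_e$ averages to at most $Q/D^{m-1}=2qm$.

Combine these estimates with Observation 3 and Lemmas 4 and 5, and use $\sqrt{2q}\le q+1/2$. Over the random leaf and the random matroid,
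$$\frac{\mathbb Ef(S)}m\le\frac2b+b^{-1/4}+\frac{4q}{\log b}+\frac{\sqrt{2q}}b\le\frac{5q}{\log b}+b^{-1/4}+\frac5{2b}.$$
The last expression is affine in $q$. Averaging over random bits therefore extends the bound to randomized algorithms. By Observation 2 and $b\ge16$, a $\rho$-approximation satisfies
$$\rho\le\frac{5q}{\log b}+2b^{-1/4}.$$

Given $k$, take the largest $b$ with $b^{4b^2}\le k$. The rank and the stream length are then at most $k$. For large $k$ we have $\log k<4(b+1)^2\log(b+1)\le b^3$. Substituting $b\ge(\log k)^{1/3}$ gives the theorem. □

The proof uses only that each answer is a single bit about the elements inserted so far. It therefore applies to every yes/no oracle of this kind. It does not apply to a rank oracle or to an explicitly given matroid.

## Dynamic Algorithm for Last-In-First-Out Streams

We now show that $O(\log\log k)$ queries suffice to combine weight classes. Let $P$ be a set of non-loops whose weights are integer powers of 4. Write $P_c$ for its elements of weight $4^c$, and $w(\cdot)$ for total weight. Put $\Lambda=\lceil\log_4k\rceil+1$.

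**Merging One Class.** We process the classes from light to heavy. The input $S$ below is independent, and its elements have weight at most $4^{c-1}$.

> **Algorithm 1:** MERGE$(S,P_c)$
> 1. Greedily compute a basis $A$ of $P_c$. If $A=\emptyset$ or $w(S)>\Lambda w(A)$, *skip* the class and return $S$.
> 2. Split $S$ into bundles of weight at most $4^c/2$, all but the last of weight more than $4^c/4$.
> 3. Starting from $A$, scan the bundles. Add a bundle if the set stays independent, and drop it otherwise. Return the resulting set.

**Lemma 6.** MERGE *can be implemented with $O(|P_c|\log\log k)$ queries. Applying it to all classes in increasing order, starting from $\emptyset$, gives an independent set of weight at least $\frac15\sum_c4^c\,\mathrm{rank}(P_c)$.*

*Proof.* Consider the union of $A$ and all bundles scanned so far. Its size minus its rank never decreases, and it increases at every dropped bundle. At the end it is at most $|A|$, because $S$ is independent. So at most $|A|$ bundles are dropped, and a class that is not skipped raises the weight by at least $w(A)/2$.

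There are at most $4\Lambda|A|+1$ bundles. Test the next $\Lambda$ of them with one query. If the test fails, find the first bundle to drop by binary search, and resume after it. There are $O(|A|)$ successful tests and at most $|A|$ failed ones. The cost is thus $O(|P_c|\log\Lambda)$.

Let $W$ be the final weight, which bounds every intermediate weight. Split the sum $\sum_c4^c\,\mathrm{rank}(P_c)$ into three groups:

- Classes that are not skipped contribute at most $2W$.
- Skipped classes with $4^c\le W/k$ contribute at most $\sum_c k4^c\le4W/3$.
- Any other nonempty skipped class has $W/k<4^c<W$ and contributes less than $W/\Lambda$. There are at most $\Lambda$ such classes.

The total is at most $5W$. □

**Lazy Rebuilding.** We next let $P$ change.

**Lemma 7.** *Let $0<\varepsilon\le1$. Under arbitrary insertions into and deletions from $P$, one can deterministically maintain an independent set $S\subseteq P$ with*
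$$w(S)\ge\frac15\sum_c4^c\,\mathrm{rank}(P_c)-2\varepsilon w(P),$$
*using $O(\varepsilon^{-1}\log\log k)$ amortized queries per change of $P$.*

*Proof.* Store the intermediate sets of Lemma 6, each computed from the contents of its class when that class was last merged. Let $u_c$ count the changes to $P_c$ since then.

After each change, look for the lightest class with $u_c>\varepsilon\sum_{c'\ge c}|P_{c'}|$. If one exists, redo the merges of all classes $c'\ge c$ and reset their counters. This costs $O(\varepsilon^{-1}u_c\log\log k)$ queries, which we charge to the $u_c$ changes.

Afterwards no class violates its threshold, so
$$U:=\sum_c4^cu_c\le\varepsilon\sum_{c'}|P_{c'}|\sum_{c\le c'}4^c=\tfrac43\varepsilon w(P).$$
Output the final stored set, without the elements that have left $P$. The pending changes alter $\sum_c4^c\,\mathrm{rank}(P_c)$ by at most $U$, and the removed elements weigh at most $U$. The total loss is at most $6U/5\le2\varepsilon w(P)$. □

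**Theorem 8.** *For monotone submodular functions over any matroid, there is a deterministic $1/80$-approximation on LIFO streams that uses $O(\log\log k)$ amortized queries.*

*Proof.* When $e$ is inserted, compute $g=f(e\mid P)$. If $g>0$, let $c=\lfloor\log_4g\rfloor$, and add $e$ to $P$ with weight $4^c$ provided that $P_c+e$ is independent. When $e$ is deleted, remove it from $P$ if it is there. Maintain the output $S$ by Lemma 7 with $\varepsilon=1/20$. Each update makes $O(1)$ further queries and changes $P$ at most once.

Because the stream is LIFO, $P$ is always the result of applying the insertion rule to the alive elements in their order of arrival. Therefore $f(P)\le f(\emptyset)+4w(P)$. By submodularity, also $f(S)\ge f(\emptyset)+w(S)$.

An element of $\mathrm{OPT}$ rejected in class $c$ is spanned by $P_c$, and its marginal value with respect to $P$ is below $4^{c+1}$. There are at most $|P_c|$ such elements. Hence
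$$f(\mathrm{OPT})\le f(P)+\sum_c4^{c+1}|P_c|\le f(\emptyset)+8w(P).$$
Each $P_c$ is independent, so Lemma 7 gives $w(S)\ge w(P)/10$. The ratio follows. □

**Corollary 9.** *For $3(\log k)^{-1/12}\le\rho\le1/80$, the optimal amortized query complexity of a $\rho$-approximation for monotone submodular functions on LIFO streams is $\Theta(\rho\log\log k)$.*

*Proof.* The lower bound is Theorem 1. For the upper bound, keep each element independently with probability $p=80\rho$, and run Theorem 8 on the resulting LIFO stream. By submodularity, the kept part of $\mathrm{OPT}_t$ has expected value at least $pf(\mathrm{OPT}_t)$ (Feige, Mirrokni, and Vondrák 2011). □

## Dynamic Algorithm for Linear Functions

On arbitrary streams, we need a small set of alive elements in each weight class that has a constant fraction of the class's rank. We describe the structure for a single class. Loops are discarded on insertion. We have not optimized the constants.

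**Dynamic Data Structure.** Each level $\ell=0,1,\dots$ holds a list of *records*, and each record names an element. The list is cut into *batches* of $2^\ell$ consecutive records, and the batches are grouped into *blocks* of 16.

When a batch becomes full, we draw three of its records independently and uniformly. The elements they name are its *representatives*. A full batch is *live* if some representative is alive.

Let $R_\ell$ be the representatives of level $\ell$. Put $R=\bigcup_\ell R_\ell$ and $R_{>\ell}=\bigcup_{j>\ell}R_j$. Let $T_\ell$ consist of $R_{>\ell}$ and the representatives in the full blocks of level $\ell$. Then $T_0\supseteq T_1\supseteq\cdots$.

> **Algorithm 2:** PLACE$(e)$
> Find the least $\ell$ with $e\notin\mathrm{span}(T_\ell)$. Append a record of $e$ to level $\ell$. It becomes the *current* record of $e$.

> **Algorithm 3:** RESET$(\ell)$
> 1. Let $Y$ be the alive elements whose current record is at level at most $\ell$.
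> 2. If level $\ell$ has a full block, add to $Y$ the alive elements whose current record is at level $\ell+1$.
> 3. Erase levels $0,\dots,\ell$, and PLACE every element of $Y$.

Let $\beta_\ell$ and $h_\ell$ count the full and the live batches of level $\ell$. A batch of level $\ell+6$ is *late* if it became full after level $\ell$ was last erased. The start of the stream counts as an erasure. Let $\lambda_\ell$ count these late batches.

**Insertion and Deletion.** An inserted element is placed, and a deleted element is only marked. We then repeat the following until neither rule applies.

- If the number of stored records exceeds eight times the number of alive elements, erase all levels and place all alive elements.
- Otherwise, call RESET$(\ell)$ for some level $\ell$ that violates
$$\beta_\ell2^\ell+\lambda_\ell2^{\ell+6}\le8\sum_{j\le\ell+1}h_j2^j. \tag{6}$$

**Approximation Guarantee.** Let $P$ be the set of alive representatives, and put $C=96\cdot192$.

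**Lemma 10.** *After every update, $R$ spans all alive elements, and $|R|\le C\cdot\mathrm{rank}(P)$.*

*Proof.* An element whose current record is at level 0 is itself a representative. An element placed at level $j\ge1$ is spanned by $T_{j-1}$ at that time. This set shrinks only when level $j$ is erased, or when level $j-1$ is erased while it has a full block. In both cases the element, if alive, is placed again. This proves the first claim.

Let $\beta$, $\lambda$ and $h$ be the sums of the counters over all levels. Dividing (6) by $2^\ell$ and summing over $\ell$ gives $\beta+64\lambda\le32h$. Thus $|R|\le3\beta\le96h$, and at least $h/2$ live batches are not late.

These batches meet at least $h/32$ blocks, full or not. At least $h/192$ of those blocks lie at levels in one residue class modulo 6. From each such block, choose one alive representative of a batch that is not late. Order the chosen elements by decreasing level, and within a level by the order of the blocks.

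Consider a chosen element $x$ of level $\ell$, at the moment its record was created. At that moment $x\notin\mathrm{span}(T_\ell)$. We claim that $T_\ell$ then contained every predecessor of $x$.

- A predecessor at level $\ell$ belongs to an earlier block, which was already full.
- A predecessor at level $j\ge\ell+6$ became a representative before the last erasure of level $j-6$. That erasure also erased level $\ell$, so it preceded the record of $x$.

So no chosen element is spanned by its predecessors, and $\mathrm{rank}(P)\ge h/192$. □

**Query Complexity.**

**Lemma 11.** *Over $n$ updates, the expected number of calls to* PLACE *is at most $8n$. The structure uses $O(\min\{\log k,\log\log n\})$ amortized queries, and $P$ changes $O(n)$ times in expectation.*

*Proof.* Let $Z$ be the number of placements so far. Insertions account for at most $n$ of them. The first rule accounts for at most $Z/8$, since it places fewer than one element per eight erased records. We classify the elements of the sets $Y$ by the batch of their current record.

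*Live batches.* Since (6) is violated, RESET$(\ell)$ takes fewer than $(\beta_\ell2^\ell+\lambda_\ell2^{\ell+6})/8$ elements from live batches. Over all resets, each batch is counted at most once through $\beta$ and once through $\lambda$. The total is at most $Z/4$.

*Batches that are not full.* Such a batch lies at a level $j\ge1$ and has fewer than $2^j$ records. This is one eighth of a block of level $j-1$, and we charge it to such a block.

If $j=\ell+1$, we charge a full block of level $\ell$, which this reset erases. If $j\le\ell$, consider the first record placed at level $j$ after its previous erasure. At that time $R_j=\emptyset$ and $T_{j-1}\ne T_j$, so level $j-1$ had a full block. That block was created after the previous erasure of level $j$, and we charge it.

Each block is charged at most once in each case. The total is at most $Z/4$.

*Full batches that are not live.* Here the element is deleted strictly later than all three representatives, if it is deleted at all. Each record is used for a set $Y$ at most once, because it then stops being current.

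Deletion times are fixed in advance, and representatives are drawn after their batch is determined. In a batch of $s$ records, the expected number that outlive all three representatives is therefore at most
$$\sum_{i=0}^{s-1}(i/s)^3\le s/4.$$
The expected total is at most $\mathbb EZ/4$.

These bounds remain valid if the run is stopped when $Z$ reaches any fixed cap. They give $\mathbb EZ\le n+\frac78\mathbb EZ$, and hence $\mathbb EZ\le8n$. Monotone convergence removes the cap. Each reset clears a positive counter $\beta_\ell$ or $\lambda_\ell$, so the update loop ends almost surely.

We maintain bases of all the sets $T_\ell$ and $R_{>\ell}$. A newly full batch at level $j$ costs at most $6j=O(2^j)$ queries, and a newly full block costs at most 48. Erasing levels $0,\dots,\ell$ costs none, because their sets all become $R_{>\ell}$. This is $O(1)$ queries per placement.

The first rule keeps the number of stored records at most $9n$. A level is first used only after the level below it fills a block, so only $O(\log n)$ levels are ever used. The nested sets $T_\ell$ have at most $k+1$ distinct spans, which the sizes of their bases identify. Binary search thus implements PLACE with $O(\min\{\log k,\log\log n\})$ queries.

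Finally, each full batch adds at most three elements to $P$. Hence $P$ changes at most $6Z$ times. □

**Theorem 12.** *For non-negative linear functions over any matroid and any stream fixed in advance, there is an algorithm that always maintains a $1/(40C)$-approximation. It uses $O(\log\log k+\min\{\log k,\log\log n\})$ expected amortized queries.*

*Proof.* Discard elements of weight zero, and round the other weights down to powers of 4. Run the structure above separately for each class $c$, and let $P_c$ be its alive representatives. Apply Lemma 7 to $P=\bigcup_cP_c$ with $\varepsilon=1/(20C)$.

Put $\Sigma=\sum_c4^c\,\mathrm{rank}(P_c)$. Lemma 10 gives $w(P)\le C\Sigma$ and $f(\mathrm{OPT})\le4C\Sigma$. Consequently
$$f(S)\ge w(S)\ge\Sigma/5-\Sigma/10\ge f(\mathrm{OPT})/(40C).$$
The query bound follows from Lemmas 7 and 11. □

## Conclusion

With an independence oracle, every constant-factor algorithm for dynamic submodular maximization over matroids needs $\Omega(\log\log k)$ amortized queries. In particular, the update cost of Gao, Zhang, and Zhang cannot be made independent of $k$, at their ratios or at any smaller constant. For small constant ratios, the bound is tight for monotone submodular functions on LIFO streams, and for linear functions on streams of quasi-polynomial length.

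Two questions remain open. The first is whether $O(\log\log n)$ queries suffice for general submodular functions on arbitrary streams, and in particular at ratio $0.3178-\varepsilon$. The second concerns update costs that are independent of $n$. For linear functions, our results place the optimal such cost between $\log\log k$ and $\log k$.

## References

Banihashem, K.; Biabani, L.; Goudarzi, S.; Hajiaghayi, M.; Jabbarzade, P.; and Monemizadeh, M. 2024. Dynamic Algorithms for Matroid Submodular Maximization. In *SODA*.

Banihashem, K.; Goudarzi, S.; Hajiaghayi, M.; Jabbarzade, P.; and Monemizadeh, M. 2026. From Linear to Polylogarithmic: Dynamic Submodular Maximization over Matroids. arXiv:2610.35131.

Călinescu, G.; Chekuri, C.; Pál, M.; and Vondrák, J. 2011. Maximizing a Monotone Submodular Function Subject to a Matroid Constraint. *SIAM J. Comput.*, 40(6).

Chakrabarti, A.; and Kale, S. 2015. Submodular Maximization Meets Streaming: Matchings, Matroids, and More. *Math. Program.*, 154.

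Chen, X.; and Peng, B. 2022. On the Complexity of Dynamic Submodular Maximization. In *STOC*. arXiv:2111.03198.

The Complexity of Submodular Matching in Streams and Dynamic Graphs. 2026. arXiv:2612.27898.

Cover, T. M.; and Thomas, J. A. 2006. *Elements of Information Theory*. Wiley, 2nd edition.

Crouch, M.; and Stubbs, D. M. 2014. Improved Streaming Algorithms for Weighted Matching, via Unweighted Matching. In *APPROX*.

de Vos, T.; and Grilnberger, M. 2025. Dynamic Matroids: Base Packing and Covering. arXiv:2511.15460.

Duetting, P.; Fusco, F.; Lattanzi, S.; Norouzi-Fard, A.; and Zadimoghaddam, M. 2023. Fully Dynamic Submodular Maximization over Matroids. In *ICML*.

Feige, U.; Mirrokni, V. S.; and Vondrák, J. 2011. Maximizing Non-monotone Submodular Functions. *SIAM J. Comput.*, 40(4).

Feldman, M.; Liu, P.; Norouzi-Fard, A.; Svensson, O.; and Zenklusen, R. 2022. Streaming Submodular Maximization Under Matroid Constraints. In *ICALP*.

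Fredman, M. L.; and Saks, M. E. 1989. The Cell Probe Complexity of Dynamic Data Structures. In *STOC*.

Gao, Y.; Zhang, J.; and Zhang, Z. Improved Fully Dynamic Submodular Maximization Under Matroid Constraints.

Hajiaghayi, M.; Mittal, D.; and Monemizadeh, M. 2026. Optimal Streaming Submodular Maximization over Matroids and Knapsacks. arXiv:2612.11684.

Hwang, F. K. 1972. A Method for Detecting All Defective Members in a Population by Group Testing. *J. Amer. Statist. Assoc.*, 67.

Lattanzi, S.; Mitrović, S.; Norouzi-Fard, A.; Tarnawski, J.; and Zadimoghaddam, M. 2020. Fully Dynamic Algorithm for Constrained Submodular Optimization. In *NeurIPS*.

Monemizadeh, M. 2020. Dynamic Submodular Maximization. In *NeurIPS*.

Nemhauser, G. L.; and Wolsey, L. A. 1978. Best Algorithms for Approximating the Maximum of a Submodular Set Function. *Math. Oper. Res.*, 3(3).

Solomon, S. 2016. Fully Dynamic Maximal Matching in Constant Update Time. In *FOCS*.
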